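\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\off}{off}
\newcommand{\D}{\mathcal D_{ji}}
\newcommand{\Z}{\mathbb Z}

\title{Separation of uncorrelated stationary time series using
arbitrarily many autocovariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order blind identification (SOBI) recovers uncorrelated stationary time series from
their linear mixtures by jointly diagonalizing $K$ sample autocovariance matrices. Its
limiting theory keeps the lags fixed as the series length $T$ grows, and requires every two
sources to differ at one of these lags. We remove both restrictions for the symmetric SOBI
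estimate. The sampling errors of the matrices turn out to carry information on the unmixing
matrix, so that short-memory sources with distinct spectra can be separated even when all
the population matrices used are zero. For independent MA$(\infty)$ sources with positive
spectral densities and arbitrary lags below $cT$, $c<1$, we give a necessary and sufficient
condition for consistency, the exact rate of convergence and the normal limit. For the lags
$1,\dots,K$, the classical expansion remains valid when $K=o(T)$ and fails when
$K/T\to c\in(0,1)$. Limiting distributions are found over the whole range, up to $K=T-1$.

Keywords: Asymptotic normality; Blind source separation; Joint diagonalization;
Lag selection; MA$(\infty)$; SOBI
\end{abstract}

\section{Introduction}

Blind source separation (BSS) starts from the model $x_t=\mu+\Omega z_t$, in which the
$p$-variate series $x_t$ is observed, while the source series $z_t$ and the full-rank
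{\it mixing matrix} $\Omega$ are unknown. The task is to estimate the {\it unmixing matrix}
$\Omega^{-1}$ from $x_1,\dots,x_T$. For uncorrelated stationary sources this can be done
with second moments. The AMUSE method of Tong et al.\ (1990) uses one lag, and the SOBI
method of Belouchrani et al.\ (1997) jointly diagonalizes the sample autocovariance
matrices $\hat S_k$ at several lags.

The limiting behavior of the symmetric SOBI estimate $\hat\Gamma=(\hat\gamma_{ji})$ was
found by Miettinen et al.\ (2016, Theorem 1(ii)). Let $\Omega=I_p$, and let $\lambda_{kj}$
be the autocorrelation of the $j$th source at lag $k$. For fixed lags $1,\dots,K$, and with
$\sum_{k\le K}\lambda_{kj}^2$ strictly decreasing in $j$, they proved that
\begin{equation}\label{old}
\sqrt T\hat\gamma_{ji}=
\frac{\sqrt T\sum_{k\le K}(\lambda_{kj}-\lambda_{ki})
\{(\hat S_k)_{ij}-\lambda_{kj}(\hat S_0)_{ij}\}}
{\sum_{k\le K}(\lambda_{kj}-\lambda_{ki})^2}+o_p(1),\qquad i\ne j.
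\end{equation}
They left the choice of lags as an open problem.

This theory has since been extended in several directions; see Pan et al.\ (2022) for a
review. Bachoc et al.\ (2020) treat spatial data and require only that each pair of sources
is distinguished by one of the matrices. Virta and Nordhausen (2021) allow ties and show
that the groups of tied sources are separated from one another. Lietz\'en et al.\ (2020)
cover long-range dependence for one lag, and Zhang et al.\ (2022) let $p$ grow for a related
eigenvector estimate. Taskinen et al.\ (2016) choose among given lag sets by estimating the
limiting variances. In all these papers the number of matrices is fixed. The closest result
with a growing number of matrices that we know is that of Bachoc et al.\ (2022). It concerns
blockwise covariance matrices of nonstationary Gaussian sources, and assumes that the
population variances separate the sources.

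With many lags, the SOBI criterion is a long sum of squared sample autocovariances. Such sums
are familiar from univariate portmanteau tests. Xiao and Wu (2011), extending Hong (1996),
obtained normal limits for the sum of squared errors with $K=O(T^\beta)$, $\beta<1$, under
eight moments, and for the sum of squared autocovariances with $K=o(\sqrt T)$. Deo and Chen
(2000) studied the sum over all lags for Gaussian series.

In this paper we extend (\ref{old}) to lag sets that depend on $T$ in any nonrandom way and
need not distinguish the sources. For a set $\mathcal L$ of $K$ lags below $cT$, $c<1$, the
rate $\sqrt T$ is replaced by
\begin{equation}\label{rate}
r_{ij}=\Big\{T\sum_{k\in\mathcal L}(\lambda_{kj}-\lambda_{ki})^2+K\Big\}^{1/2}.
\end{equation}
Because of the term $K$, the estimate is consistent whenever $K\to\infty$, no matter which
lags are chosen.

The paper is organized as follows. Sections 2 and 3 give the model and the estimate. The
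general expansion is stated in Section 4. In Section 5 we find the limiting distribution
for MA$(\infty)$ sources and show that (\ref{rate}) is exact. Section 6 compares different
numbers of consecutive lags, and Section 7 concludes. The proofs are in the Appendix.

\section{Second order source separation model}

Let $p\ge2$ be fixed and let $x_t=\mu+\Omega z_t$, $t\in\Z$, where $\Omega$ is a full-rank
$p\times p$ matrix. Throughout, the sources satisfy
\begin{itemize}
\item[(A1)] $E(z_t)=0$ and $E(z_tz_t')=I_p$;
\item[(A2)] $E(z_tz_{t+k}')=\Lambda_k={\rm diag}(\lambda_{k1},\dots,\lambda_{kp})$ for all
$t,k\in\Z$.
\end{itemize}
When a pair $i\ne j$ is under discussion, we write $\delta_k=\lambda_{kj}-\lambda_{ki}$. Our
identifiability condition does not refer to the lags in use:
\begin{itemize}
\item[(S)] no two sources have the same autocorrelation function.
\end{itemize}
If (S) fails, two sources can be rotated without changing any second moment.

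\section{SOBI estimates based on many autocovariance matrices}

\subsection{Joint diagonalization with general lags}

For $0\le k<T$, put $n_k=T-k$ and
\[
\hat S_k=\frac1{2n_k}\sum_{t=1}^{n_k}(\tilde x_t\tilde x_{t+k}'+\tilde x_{t+k}\tilde x_t'),
\]
where $\tilde x_t$ is either $x_t-\mu$ or $x_t-\bar x$. The results hold for both choices.
Let $w_1,\dots,w_{T-1}\in[0,1]$ be nonrandom weights, which may depend on $T$, with
$\max_kw_k=1$. A {\it lag set} $\mathcal L$ corresponds to $w_k=1\{k\in\mathcal L\}$.

\begin{definition}
A symmetric SOBI estimate $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_p)'$ is a measurable
global maximizer of $\sum_j\sum_{k\ge1}w_k(\gamma_j'\hat S_k\gamma_j)^2$ subject to
$\Gamma\hat S_0\Gamma'=I_p$.
\end{definition}

The estimate exists when $\hat S_0$ is positive definite. It is affine equivariant, so we
take $\Omega=I_p$; for other $\Omega$ the results apply to $\hat\Gamma\Omega$. The order and
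signs of the rows are chosen so that the orthogonal matrix $\hat U=\hat\Gamma\hat S_0^{1/2}$
is closest to $I_p$.

Put $v_k=w_k/n_k$ and $a_k=w_k/n_k^2$, with $w_k=v_k=a_k=0$ outside $1\le k<T$, and
\[
\kappa=\sum_kv_k,\qquad \eta^2=\max_kv_k,\qquad s_0=\eta\min(1,\sqrt\kappa).
\]
For $K$ lags below $cT$, $c<1$, we have $\kappa\asymp K/T$, $\eta^2\asymp1/T$ and
$s_0\asymp\sqrt K/T$.

\subsection{The sampling errors in the criterion}

Write $F_k=\hat S_k-\Lambda_k$. Two quantities that are negligible in (\ref{old}) now matter:
\[
N(\gamma)=\sum_kw_k(\gamma'F_k\gamma)^2,\qquad
Y_{ji}=\sum_kw_k\{(F_k)_{jj}-(F_k)_{ii}\}(F_k)_{ij}.
\]
The following observation motivates the results. For a unit vector $\gamma$ and large $k$
and $n_k$, Bartlett's formula gives
\[
n_kE(\gamma'F_k\gamma)^2\approx1+2\sum_{h\ge1}(\gamma'\Lambda_h\gamma)^2.
\]
The last sum is the population criterion with {\it all} lags. On average, then, the errors
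add the weight $2\kappa$ to every lag, including the lags that were left out.

\section{Asymptotical properties of the symmetric SOBI estimator}

We replace assumptions (A3) and (A4) of Miettinen et al.\ (2016) by conditions that make
sense for any weights. The first concerns the sampling errors.
\begin{itemize}
\item[(A4*)] $\sum_kw_k\lambda_{kj}^2=O(1)$ for all $j$, and the following hold.
\begin{itemize}
\item[(a)] $F_0=O_p(T^{-1/2})$, and $\sum_kw_k\alpha_kF_k=O_p(\eta)$ for all nonrandom
$\alpha_k=\alpha_{k,T}$ with $\sum_kw_k\alpha_k^2\le1$.
\item[(b)] There is a fixed symmetric matrix $G$, with
$\Delta_{ij}=G_{ii}+G_{jj}-2G_{ij}>0$ for $i\ne j$, such that for each
$\gamma\in\mathbb R^p$ we have $N(\gamma)=O_p(\kappa)$, and
\[
N(\gamma)/\kappa\to_pN_0(\gamma)=\sum_{q,r}G_{qr}\gamma_q^2\gamma_r^2
\]
along every subsequence on which $\kappa/\eta^2\to\infty$.
\item[(c)] $Y_{ji}=O_p(s_0)$ for $i\ne j$.
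\end{itemize}
\end{itemize}
For $i\ne j$, define
\[
d_{ij}=\sum_kw_k\delta_k^2+\kappa\Delta_{ij},\qquad
\nu_{ji}=\sum_kw_k\lambda_{kj}\delta_k+\kappa(G_{jj}-G_{ij}),
\]
and $s_{ij}=\eta\min(1,d_{ij}^{1/2})$. The second condition is
\begin{itemize}
\item[(A3*)] $d_{ij}/\eta^2\to\infty$ for all $i\ne j$.
\end{itemize}

\begin{theorem}\label{main}
Under (A3*) and (A4*), $\hat\Gamma\to_pI_p$ and
\begin{align*}
d_{ij}\hat\gamma_{ji}&=X_{ji}+o_p(s_{ij}),\qquad i\ne j,\\
\hat\gamma_{jj}^2&=1-(F_0)_{jj}-\sum_{i\ne j}\hat\gamma_{ji}^2+o_p(T^{-1/2}),
\end{align*}
where
\[
X_{ji}=\sum_kw_k\delta_k(F_k)_{ij}-\nu_{ji}(F_0)_{ij}+Y_{ji}=O_p(s_{ij}).
\]
\end{theorem}

For fixed lags, root-$T$ consistency of the $\hat S_k$ gives (A4*) with $G=I_p$, and (A3*)
says that every two sources differ at one of the lags. Then $\kappa=O(1/T)$ and
$Y_{ji}=O_p(1/T)$, so Theorem~\ref{main} contains Theorem 1(ii) of Miettinen et al.\ (2016).

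For general lags, (A4*) follows from a standard short-memory condition, which allows
nonlinear and mutually dependent sources:
\begin{itemize}
\item[(C)] $z$ is strictly stationary with finite eighth moments, and its joint cumulants of
orders $2,\dots,8$ are absolutely summable over the time differences.
\end{itemize}
From now on, $G_{ij}(l)=\sum_{h\in\Z}\lambda_{hi}\lambda_{h+l,j}$ and $G_{ij}=G_{ij}(0)$.
With this choice,
\[
d_{ij}=\sum_{h\ge1}(w_h+2\kappa)\delta_h^2,\qquad
\nu_{ji}=\sum_{h\ge1}(w_h+2\kappa)\lambda_{hj}\delta_h.
\]

\begin{lemma}\label{lemC}
Under (S) and (C), assumption (A4*) holds for every choice of weights.
\end{lemma}

\begin{corollary}\label{cor}
Assume (S) and (C).
\begin{itemize}
\item[(i)] Use any $K$ lags below $cT$, $c<1$. If all $r_{ij}\to\infty$, and in particular
if $K\to\infty$, then $\hat\Gamma\to_pI_p$ and $\hat\gamma_{ji}=O_p(1/r_{ij})$.
\item[(ii)] For the lags $1,\dots,K$, the expansion (\ref{old}) holds whenever $K\to\infty$
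and $K=o(T)$.
\end{itemize}
\end{corollary}

Indeed, in (i) we have $d_{ij}\asymp r_{ij}^2/T$ and $s_{ij}\asymp r_{ij}/T$. In (ii) we have
in addition $d_{ij}\asymp1$, $\kappa\to0$ and $s_0=o(T^{-1/2})$.

\section{An example: MA$(\infty)$ processes}

\subsection{MA$(\infty)$ model}

For linear processes, four moments are enough. We assume
\begin{itemize}
\item[(B)] $z_{tj}=\sum_{r\in\Z}\psi_{rj}\epsilon_{t-r,j}$ with $\sum_r\psi_{rj}^2=1$ and
$\sum_r|\psi_{rj}|<\infty$, where the vectors $\epsilon_t$ are iid with mean zero, covariance
matrix $I_p$ and finite fourth moments.
\end{itemize}
The components of $\epsilon_t$ need not be independent, symmetric or exchangeable. We
normalize the spectral densities as $f_j(\omega)=\sum_h\lambda_{hj}\cos h\omega$.

\begin{lemma}\label{lemB}
Lemma~\ref{lemC}, and hence Corollary~\ref{cor}, holds with (B) in place of (C).
\end{lemma}

\subsection{Limiting distribution of the estimate}

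Fix $i\ne j$ and let $Z_{th}=(z_{ti}z_{t+h,j}+z_{tj}z_{t+h,i})/2$. For $h,l\ge0$, the long-run
covariances of these products are
\[
D_{hl}=\sum_{t\in\Z}\Cov(Z_{0h},Z_{tl})
=\tfrac12\{G_{ij}(h-l)+G_{ij}(h+l)\}+(\beta_{ij}-1)\phi_h\phi_l,
\]
where $\beta_{ij}=E(\epsilon_{ti}^2\epsilon_{tj}^2)$ and
$\phi_h=\frac12\sum_r(\psi_{ri}\psi_{r+h,j}+\psi_{rj}\psi_{r+h,i})$. The weights enter through
\[
b_t=\sum_{k<t}a_k+\sum_{k\le T-t}a_k,\quad
\theta_l=\sum_kv_kv_{k+l},\quad
\chi=\sum_{h,k}a_ha_k(T-h-k)_+.
\]
Put $g_{t0}=-\nu_{ji}/T$ and $g_{th}=(v_h+b_t)\delta_h$ for $h\ge1$, and define
\begin{equation}\label{V}
V_{ji}=\sum_{t=1}^T\sum_{h,l=0}^{T-t}g_{th}g_{tl}D_{hl}
+\sum_{l\in\Z}\Big(\frac{\theta_l}2+\chi\Big)G_{ij}(l)\{G_{ii}(l)+G_{jj}(l)\}.
\end{equation}

\begin{theorem}\label{clt}
Assume (S), (B), (A3*) and $\eta\to0$. The vector $(d_{ij}\hat\gamma_{ji}/s_{ij})_{i\ne j}$
is tight, and all its subsequential limits are centered, possibly singular, normal
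distributions. Moreover $V_{ji}=O(s_{ij}^2)$, and
\[
d_{ij}\hat\gamma_{ji}/s_{ij}\to_dN(0,\sigma^2)
\]
along any subsequence on which $V_{ji}/s_{ij}^2\to\sigma^2$.
\end{theorem}

The next result shows that neither the condition nor the rate in Corollary~\ref{cor}(i) can
be improved.

\begin{theorem}\label{iff}
Assume (S) and (B), with independent components of $\epsilon_t$ and with $f_j>0$ everywhere
for all $j$. Use any lag sets below $cT$, $c<1$. Then $\hat\Gamma\to_pI_p$ if and only if
$r_{ij}\to\infty$ for all $i\ne j$. In that case
\[
d_{ij}V_{ji}^{-1/2}\hat\gamma_{ji}\to_dN(0,1)\qquad\text{and}\qquad
d_{ij}V_{ji}^{-1/2}\asymp r_{ij}.
\]
\end{theorem}

\section{Efficiency comparisons}

\subsection{Consecutive lags}

For consecutive lags, (\ref{V}) reduces to three constants of the pair $(j,i)$. Put
$d_0=\sum_{h\ge1}\delta_h^2$, $g_0^*=-\sum_{h\ge1}\lambda_{hj}\delta_h$, $g_h^*=\delta_h$ for
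$h\ge1$, and
\[
\sigma_1=\sum_{h,l\ge0}g_h^*g_l^*D_{hl},\quad
\sigma_2=\sum_{h,l\ge1}\delta_h\delta_lD_{hl},\quad
\sigma_3=\frac1{2\pi}\int_{-\pi}^\pi f_if_j(f_i^2+f_j^2).
\]
For $0\le c<1$, let $\ell=-\log(1-c)$ and
\begin{gather*}
\chi_c=\int_0^c\!\!\int_0^c\frac{(1-x-y)_+}{(1-x)^2(1-y)^2}\,dx\,dy,\\
\alpha_2(c)=\frac{4\{c/(1-c)-\ell-\ell^2\}+2\chi_c}{(1+2\ell)^2},\qquad
\alpha_3(c)=\frac{c/(2-2c)+\chi_c}{(1+2\ell)^2}.
\end{gather*}

\begin{theorem}\label{cons}
Assume (S) and (B). Use the lags $1,\dots,K$ with $K\to\infty$, and put $n=T-K$.
\begin{itemize}
\item[(i)] If $K/T\to c\in[0,1)$, then
\[
\sqrt T\hat\gamma_{ji}\to_d
N\big(0,\{\sigma_1+\alpha_2(c)\sigma_2+\alpha_3(c)\sigma_3\}/d_0^2\big).
\]
\item[(ii)] If $K/T\to1$ and $n\to\infty$, then
\[
\sqrt n\log(T/n)\,\hat\gamma_{ji}\to_dN\big(0,(\sigma_2+\sigma_3/8)/d_0^2\big).
\]
\item[(iii)] If $n\ge1$ is fixed, then
\[
(\log T)\hat\gamma_{ji}\to_d\frac1{2d_0}\sum_{r\ge n}
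\{(\Xi_r)_{jj}-(\Xi_r)_{ii}\}(\Xi_r)_{ij}.
\]
Here $\Xi_r$ is the symmetric part of $r^{-1}\sum_{t=1}^rz_t(z^*_{t-r})'$, the process $z^*$
is an independent copy of $z$, and the series converges in $L^1$.
\item[(iv)] If $K=T-1$ and the divisor $n_k$ in $\hat S_k$ is replaced by $T$, then
\[
\sqrt T\hat\gamma_{ji}\to_dN\big(0,(\sigma_1+\sigma_3/12)/d_0^2\big).
\]
\end{itemize}
\end{theorem}

\subsection{Asymptotic efficiency}

The right side of (\ref{old}) has limiting variance $\sigma_1/d_0^2$ for every $c<1$, since
the lags beyond $M$ contribute a term of variance $O(\sum_{k>M}\delta_k^2)$ by (\ref{quad})
below. But $\alpha_2(c)\ge0$ and $\alpha_3(c)>0$ for $c>0$. Hence (\ref{old}) fails for every
$c\in(0,1)$ whenever $f_if_j\not\equiv0$, and the condition $K=o(T)$ in
Corollary~\ref{cor}(ii) is sharp. Part (iv) gives a root-$T$ consistent estimate that
requires no choice of lags.

Table~\ref{tab} evaluates the formulas. In its last row the sources are independent, $z_i$
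is iid and $z_j$ is MA(1) with $\lambda_{1j}=0.4$. Then $d_0=0.16$ and
$(\sigma_1,\sigma_2,\sigma_3)=(0.0544,0.08,2.96)$. Already at $K=T/10$, the limiting variance
is more than three times the value given by (\ref{old}).

\begin{table}[htb]
\caption{\label{tab}Limiting variances for $K/T\to c$, and for all lags with divisor $T$.}
\centering
\begin{tabular}{lcccccc}
\hline
$c$ & 0 & 0.01 & 0.1 & 0.25 & 0.5 & divisor $T$\\
\hline
coefficient of $\sigma_2$ & 0 & 0.000 & 0.001 & 0.005 & 0.014 & 0\\
coefficient of $\sigma_3$ & 0 & 0.005 & 0.045 & 0.100 & 0.156 & 0.083\\
variance in the example & 2.1 & 2.7 & 7.4 & 13.7 & 20.2 & 11.8\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Let the sources be MA$(q)$ processes satisfying (S) and (B), and use the lags
$q+1,\dots,q+K$, where $K\to\infty$ and $K=o(T)$. Every matrix to be diagonalized then
estimates zero. Here $d_{ij}\sim2d_0K/T$ and $\theta_l\sim K/T^2$ for each $l$, while $\chi$
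and the first sum in (\ref{V}) are $O(K^2/T^3)$. Theorem~\ref{clt} therefore gives
$\sqrt K\hat\gamma_{ji}\to_dN(0,\sigma_3/(8d_0^2))$.
\end{remark}

\section{Concluding remarks}

The two risks in choosing lags for symmetric SOBI can now be quantified. If the informative
lags are missed, the rate falls from $\sqrt T$ to $\sqrt K$, but the estimate stays
consistent as long as $K\to\infty$. Superfluous consecutive lags cost nothing to first order
while $K=o(T)$, and they raise the variance by an explicit amount when $K/T\to c\in(0,1)$.

Our results concern the global maximizer with fixed $p$ and nonrandom weights, and for
growing lag sets we have verified (A4*) only under short memory. Data-dependent lags, long
memory and the deflation-based estimate remain to be studied.

\section*{Appendix}

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm of an array. Constants $C$ do not
depend on $T$ or on the weights. We have $\|v\|^2\le\eta^2\kappa$ and
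$\|v\|^2\le\sum_{n\ge1}\min(\eta^4,n^{-2})\le2\eta^2$. Hence
\begin{equation}\label{scales}
T^{-1}\le\eta^2\le s_0,\qquad \kappa\le T\eta^2,\qquad
\kappa T^{-1/2}\le\|v\|\le\sqrt2s_0.
\end{equation}
The inequality $\sum_{m,n\ge1}x_mx_n/\max(m,n)\le4\sum x_n^2$ (Hardy et al., 1952,
Theorem 341) gives
\begin{equation}\label{hardy}
\sum_{k,l}a_ka_l\min(n_k,n_l)\le4\|v\|^2,
\end{equation}
and therefore $\|b\|\le4\|v\|$ and $\chi\le4\|v\|^2$.

For a quartic form $Q$ on $\mathbb R^p$, put
$\D Q=\{\partial_iQ(e_j)-\partial_jQ(e_i)\}/4$, where $e_1,\dots,e_p$ is the standard basis.
Then $\D N=Y_{ji}$, and $\D$ vanishes on polynomials in $\gamma_1^2,\dots,\gamma_p^2$. The
coefficients of $Q$ are fixed linear combinations of its values at finitely many fixed points.
Bounds proved for each $\gamma$ therefore hold for the coefficients and for $\D Q$.

\bigskip\noindent{\bf Proof of Theorem~\ref{main}}

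\medskip
By passing to subsequences, we may assume that $\kappa/\eta^2$ is bounded or tends to
infinity. In both cases the coefficients of $N-\kappa N_0$ are $o_p(\kappa)+O_p(\eta^2)$.

In this proof, sequences indexed by the lags with $w_k>0$ carry the inner product
$\langle\alpha,\beta\rangle=\sum_kw_k\alpha_k\beta_k$. Regard $\Lambda=(\Lambda_k)$ and
$F=(F_k)$ as $p\times p$ matrices whose entries are such sequences, with the corresponding
Frobenius norm. The diagonal entries of $\Lambda$ are $\lambda_1,\dots,\lambda_p$. Let $\Pi$
be the orthogonal projection onto their span, applied entrywise. Using (A4*)(a) on an
orthonormal basis of the span, we get $\|\Pi F\|=O_p(\eta)$.

Since $\|\delta\|$ is bounded and $Td_{ij}\to\infty$, (\ref{scales}) yields
\begin{equation}\label{small}
\eta^2+s_0+\eta\|\delta\|+|\nu_{ji}|T^{-1/2}=O(s_{ij}),\qquad \eta T^{-1/2}=o(s_{ij}).
\end{equation}
In particular, $X_{ji}=O_p(s_{ij})$.

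\medskip\noindent{\it Step 1: consistency.}
Put $H=\hat S_0^{-1/2}=I_p-F_0/2+O_p(1/T)$ and $R=H(\Lambda+F)H$. Let $\off(\cdot)$ set the
diagonal to zero. Then $\hat U$ minimizes $\|\off(URU')\|^2$ over orthogonal
$U=(u_1,\dots,u_p)'$. We have $\Pi R=\Lambda+O_p(\eta)$ and $R-\Pi R=H(F-\Pi F)H$. By
Pythagoras' theorem, uniformly in $U$,
\begin{equation}\label{pyth}
\|\off(URU')\|^2=\|\off(U(\Pi R)U')\|^2+\|R-\Pi R\|^2-\sum_jN(Hu_j)+O_p(\eta^2).
\end{equation}
The first term on the right is at least $\frac12\|\off(U\Lambda U')\|^2-O_p(\eta^2)$, and it
is $O_p(\eta^2)$ at $U=I_p$.

Let $\omega_{qr}(U)=\sum_ju_{jq}^2u_{jr}^2$. As the matrix $(u_{jq}^2)$ is doubly stochastic,
\begin{equation}\label{ident}
\begin{split}
\|\off(U\Lambda U')\|^2&=\sum_{q<r}\omega_{qr}(U)\|\lambda_q-\lambda_r\|^2,\\
\sum_j\{N_0(e_j)-N_0(u_j)\}&=\sum_{q<r}\omega_{qr}(U)\Delta_{qr}.
\end{split}
\end{equation}
Put $\mathcal R(\gamma)=N(H\gamma)-\kappa N_0(\gamma)$. Its largest absolute coefficient
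$\rho$ is $o_p(\kappa)+O_p(\eta^2)$. Comparing $\hat U$ with $I_p$ in (\ref{pyth}) gives
\begin{equation}\label{basic}
\frac12\sum_{q<r}\omega_{qr}(\hat U)d_{qr}\le
\sum_j\{\mathcal R(\hat u_j)-\mathcal R(e_j)\}+O_p(\eta^2).
\end{equation}
The right side is $o_p(\min d_{qr})$, so all $\omega_{qr}(\hat U)\to_p0$. These functions
vanish simultaneously only at signed permutation matrices. By compactness and our choice of
order and signs, $\hat U\to_pI_p$. Hence $\hat\Gamma=\hat UH\to_pI_p$.

\medskip\noindent{\it Step 2: a preliminary rate.}
Let $\zeta_0=\|\hat U-I_p\|$ and $\Theta^2=\sum_{q\ne r}\hat u_{qr}^2d_{qr}$. By
orthogonality, $\hat u_{jj}-1$ and $\hat u_{ij}+\hat u_{ji}$, $i\ne j$, are $O(\zeta_0^2)$.
With probability tending to one, $\kappa\zeta_0^2\le C\Theta^2$ and the left side of
(\ref{basic}) is at least $\Theta^2/4$. By Taylor's formula, the sum on the right side is
\[
4\sum_{i<j}\hat u_{ji}\D\mathcal R+O(\rho\zeta_0^2),
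\]
and $\D\mathcal R=Y_{ji}+O_p(\kappa T^{-1/2})=O_p(\eta\sqrt\kappa)$. Thus
$\Theta^2\le O_p(\eta)\Theta+o_p(1)\Theta^2+O_p(\eta^2)$, and
\begin{equation}\label{comm}
\|\hat U\Lambda-\Lambda\hat U\|\le\Theta=O_p(\eta).
\end{equation}

\medskip\noindent{\it Step 3: the estimating equation.}
Put $A=\hat\Gamma\Lambda\hat\Gamma'$, $B=\hat\Gamma F\hat\Gamma'$ and
$\zeta=\|\hat\Gamma-I_p\|$. The criterion is stationary under rotations of rows $i$ and $j$.
This gives the estimating equation of Miettinen et al.\ (2016),
\begin{equation}\label{ee}
\langle A_{jj}-A_{ii}+B_{jj}-B_{ii},\,A_{ji}+B_{ji}\rangle=0.
\end{equation}
By (\ref{comm}),
\[
A=\Lambda+(\hat U\Lambda-\Lambda\hat U)-\tfrac12(F_0\Lambda+\Lambda F_0)+o_p(\eta).
\]
Also $\hat\gamma_{ji}=\hat u_{ji}-(F_0)_{ij}/2+o_p(T^{-1/2})$. Therefore
\begin{equation}\label{A}
\begin{split}
A_{jj}&=\lambda_j-(F_0)_{jj}\lambda_j+o_p(\eta),\\
A_{ji}&=-\hat\gamma_{ji}\delta-(F_0)_{ij}\lambda_j+o_p(\eta)=O_p(\eta).
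\end{split}
\end{equation}
The entries of $A$ lie in the range of $\Pi$, and $\Pi B=\Pi F+o_p(\eta)=O_p(\eta)$. So the
terms of (\ref{ee}) that involve $A$ add up to
\[
\langle\delta,\,F_{ij}-\hat\gamma_{ji}\delta-(F_0)_{ij}\lambda_j\rangle
+o_p(\eta\|\delta\|+\eta^2)+O_p(\eta T^{-1/2}).
\]
The errors are $o_p(s_{ij})$ by (\ref{small}).

The remaining term of (\ref{ee}) is $\Psi_N(\hat\Gamma)$, where
\[
\Psi_Q(\Gamma)=\{\gamma_i'\nabla Q(\gamma_j)-\gamma_j'\nabla Q(\gamma_i)\}/4
\]
is linear in $Q$ and polynomial in $\Gamma$, and $\Psi_Q(I_p)=\D Q$. Hence
\[
\Psi_N(\hat\Gamma)=Y_{ji}+\kappa\Psi_{N_0}(\hat\Gamma)+o_p(1)\kappa\zeta+o_p(\eta^2).
\]
The constraint gives $\hat\gamma_{ij}=-\hat\gamma_{ji}-(F_0)_{ij}+o_p(1)\zeta$, so that
\begin{align*}
\Psi_{N_0}(\hat\Gamma)&=(G_{jj}-G_{ij})\hat\gamma_{ij}+(G_{ij}-G_{ii})\hat\gamma_{ji}
+O_p(1)\zeta^2\\
&=-\Delta_{ij}\hat\gamma_{ji}-(G_{jj}-G_{ij})(F_0)_{ij}+o_p(1)\zeta.
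\end{align*}
Substituting in (\ref{ee}), we obtain
\begin{equation}\label{almost}
d_{ij}\hat\gamma_{ji}=X_{ji}+o_p(s_{ij})+o_p(1)\kappa\zeta.
\end{equation}
The formula for $\hat\gamma_{jj}^2$ follows from $\hat\gamma_j'\hat S_0\hat\gamma_j=1$ and
consistency. Since $d_{ij}\ge\kappa\Delta_{ij}$, we have $\kappa s_{ij}/d_{ij}=O(s_0)$. Use
(\ref{almost}) for the off-diagonal elements, and $\kappa T^{-1/2}=O(s_0)$ for the diagonal
ones, to get $\kappa\zeta\le O_p(s_0)+o_p(1)\kappa\zeta$. Thus $\kappa\zeta=O_p(s_0)$, and
the last term of (\ref{almost}) is $o_p(s_{ij})$. \qed

\bigskip\noindent{\bf Two auxiliary lemmas}

\medskip
Call $y_t=\sum_r\psi_r\xi_{t-r}$ a {\it linear sequence} if $\xi_u$ is a fixed centered
function of $\epsilon_u$, and put $[y]=(E\xi_0^4)^{1/4}\sum_r|\psi_r|$. For four linear
sequences, define
\begin{gather*}
\varphi_k(y^1,y^2)=\frac1{n_k}\sum_{t=1}^{n_k}\{y^1_ty^2_{t+k}-E(y^1_ty^2_{t+k})\},\\
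\mathcal N=\sum_kw_k\varphi_k(y^1,y^2)\varphi_k(y^3,y^4).
\end{gather*}

\begin{lemma}\label{mom}
For any finite array $g$ and any nonnegative weights,
\[
\Var\Big(\sum_{s,t}g_{st}y^1_sy^2_t\Big)\le2[y^1]^2[y^2]^2\|g\|^2,\qquad
E|\mathcal N-E\mathcal N|\le C\|v\|\prod_{r=1}^4[y^r].
\]
If one of $y^3,y^4$ is replaced by the constant $1$, with $[1]=1$, then the second bound
holds for $E|\mathcal N|$.
\end{lemma}

\begin{proof}
The series converge in $L^4$. By multilinearity and the triangle inequality, we may take
$y^r_t=\xi^r_{t-m_r}$ with $E(\xi_0^r)^4=1$ and arbitrary integers $m_r$. We call the time
index of a $\xi$ its site. The first bound holds because two products are uncorrelated unless
they occupy the same set of sites.

A term of $\mathcal N$ is indexed by $(k,t,s)$ with $1\le s,t\le n_k$. It has coefficient
$a_k$ and sites
\[
(t-m_1,\ t+k-m_2,\ s-m_3,\ s+k-m_4),
\]
any three of which determine $(k,t,s)$. If three specified sites coincide, then $k$ and $s-t$
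are fixed. Such terms have total $L^1$ norm at most $C\max_kn_ka_k\le C\|v\|$.

In the other terms, split each product of two variables at a common site into its centered
part and its mean. No mean occurs for positions $(1,2)$ or $(3,4)$, which are already
centered. This produces a bounded number of sums, one for each pattern of coincidences and
choice of means. Each sum is a constant, or a multilinear form in centered variables of
variance at most one at distinct sites. The second moment of such a form is at most $4!$
times the sum of its squared coefficients.

If no mean is chosen, that sum of squares is at most $\sum_ka_k^2n_k^2=\|v\|^2$. If one mean
is chosen, it links one of positions $1,2$ to one of $3,4$, and so fixes $s-t$ given $k$. For
each $k$, the remaining sites then run injectively through at most $n_k$ configurations. The
sum of squares is thus bounded by the left side of (\ref{hardy}). Two means give a constant.

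With only three random factors the same argument applies, and no constant sum occurs.
\end{proof}

A {\it flattening} of an array is a matrix obtained by dividing its arguments into two
nonempty groups, which index the rows and the columns. The next lemma combines known results
in the manner of Nourdin et al.\ (2010).

\begin{lemma}\label{chaos}
Let $\xi_u$ be iid bounded centered random vectors. Let $P_T$ be a sum of finite homogeneous
multilinear forms of degrees $1,\dots,4$ in their coordinates, each monomial involving
distinct sites. Suppose that the coefficient arrays have bounded norms, that the largest
coefficient of degree one tends to zero in absolute value, and that the spectral norms of all
flattenings of the other arrays tend to zero. If $\Var P_T\to\sigma^2$, then
$P_T\to_dN(0,\sigma^2)$.
\end{lemma}

\begin{proof}
After a fixed linear change of coordinates, $\xi_u$ has identity covariance matrix. The
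influence of a site, that is, the sum of squared coefficients of the monomials containing it,
tends to zero uniformly. To see this, use the flattenings with a single row argument. For
bounded degree, bounded variance and vanishing influences, replacing the $\xi_u$ by standard
normal vectors changes $E\Phi(P_T)$ by $o(1)$ for every $\Phi$ with bounded third derivative
(Mossel et al., 2010, Theorem 3.18).

The homogeneous parts are now multiple Wiener--It\^o integrals of distinct orders. Along a
subsequence their variances converge. They then have a joint normal limit, provided that the
nontrivial contractions of each symmetrized array with itself tend to zero (Nualart and
Peccati, 2005; Peccati and Tudor, 2005). Such a contraction is $MM'$ for a flattening $M$ of
the symmetrized array, and $\|MM'\|\le\|M\|_{\rm op}\|M\|\to0$.
\end{proof}

\bigskip\noindent{\bf Proof of Lemmas~\ref{lemC} and~\ref{lemB}}

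\medskip
By (S), $\Delta_{ij}=2\sum_{h\ge1}\delta_h^2>0$. Under either (B) or (C), the cumulants up to
order four are absolutely summable. In particular, $\sum_k\lambda_{kj}^2<\infty$. Also, the
covariance matrix of the products $z_{sq}z_{tr}$, indexed by $(s,t)$, has bounded absolute row
sums. Thus
\begin{equation}\label{quad}
\Var\Big(\sum_{s,t}g_{st}z_{sq}z_{tr}\Big)\le C\|g\|^2.
\end{equation}
Suppose first that $\mu$ is known. Then (\ref{quad}) gives (a), since
$\sum_kw_k^2\alpha_k^2/n_k\le\eta^2$.

Fix $\gamma$ and put $y_t=\gamma'z_t$, $c_h=\gamma'\Lambda_h\gamma$ and
$\varphi_k=\gamma'F_k\gamma$. Then
\begin{equation}\label{bart}
n_kE\varphi_k^2=\sum_{|h|<n_k}\Big(1-\frac{|h|}{n_k}\Big)
\{c_h^2+c_{h+k}c_{h-k}+\cum(y_0,y_k,y_h,y_{h+k})\}.
\end{equation}
The last two terms are absolutely summable over $(h,k)$, so they contribute $O(\eta^2)$ to
$EN(\gamma)$. The contribution of $c_h^2$ is $O(\kappa)$ and is a polynomial in the
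$\gamma_q^2$. Hence
\begin{equation}\label{EY}
|EY_{ji}|\le C\max_kv_k.
\end{equation}
For each $M$, the lags with $n_k\le M$ contribute at most $M\eta^2$ to $\kappa$. It follows
that $EN(\gamma)/\kappa\to\sum_hc_h^2=N_0(\gamma)$ when $\kappa/\eta^2\to\infty$. By
(\ref{scales}), (b) and (c) now follow from
\begin{equation}\label{fluct}
E|N(\gamma)-EN(\gamma)|\le C\|v\|.
\end{equation}

Under (B), (\ref{fluct}) follows from Lemma~\ref{mom}. Under (C), use
\[
\Cov(\varphi_k^2,\varphi_l^2)=2\Cov(\varphi_k,\varphi_l)^2
+\cum(\varphi_k,\varphi_k,\varphi_l,\varphi_l).
\]
Here $|\Cov(\varphi_k,\varphi_l)|\le\varrho_{kl}/\max(n_k,n_l)$, where
$\varrho_{kl}=\sum_s|\Cov(y_0y_k,y_sy_{s+l})|$ is symmetric with bounded row sums. So the
first term contributes at most $2\sum v_kv_l\varrho_{kl}^2\le C\|v\|^2$ to $\Var N(\gamma)$.

The joint cumulant of four lagged products is a sum, over the indecomposable partitions of
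their eight factors, of products of cumulants (Brillinger, 1981, Theorem 2.3.2). Fix the
starting time of one lagged product. By indecomposability, the blocks of a partition can be
ordered so that each meets this product or a product met by an earlier block. Take the blocks
in reverse order, and sum each over the starting times of the products it meets first. By
(C), the total is bounded, uniformly in $k$ and $l$. Thus the cumulant term is at most
$C\min(n_k,n_l)/(n_k^2n_l^2)$ in absolute value, and (\ref{hardy}) gives (\ref{fluct}).

Centering at the sample mean changes $F_0$ by $O_p(1/T)$. It changes $\varphi_k$ by
\[
\varepsilon_k=\bar y^2-\bar y(\bar y_k^-+\bar y_k^+),
\]
where $\bar y_k^-$ and $\bar y_k^+$ are the means of the first and the last $n_k$ values.
Since $E(\bar y_k^\pm)^2\le C/n_k$, we have
$\sum_kw_k\varepsilon_k^2=O_p(\kappa/T)=O_p(\eta^2)$. By the Cauchy--Schwarz inequality, (a)
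persists and $N(\gamma)$ changes by $O_p(\kappa T^{-1/2})$. So (b) and (c) persist as well.
\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{clt}}

\medskip
By Theorem~\ref{main}, it is enough to study the $X_{ji}$. Put $\tau=\eta^2+\sum_ka_k$. Our
assumptions give $\eta^2=o(s_{ij})$, and $\sum_ka_k\le M\eta^2+M^{-1/2}\|v\|$ for every
integer $M\ge1$. Hence
\begin{equation}\label{tau}
\tau=o(s_{ij}),\qquad T^{-1}\le\tau,\qquad \sum_ka_k^2n_k\le\tau^2.
\end{equation}

\medskip\noindent{\it Step 1: reductions.}
In the notation of the preceding proof, $\sum_kw_k\delta_k\varepsilon_k=O_p(\eta T^{-1/2})$,
because $\sum_k|\delta_k|<\infty$. Lemma~\ref{mom} gives
$\sum_kw_k\varphi_k=O_p(\sqrt T\|v\|)$ and $\sum_kw_k\varphi_k\bar y_k^\pm=O_p(\|v\|)$. So
centering changes $N(\gamma)$ by $O_p(\|v\|T^{-1/2})$, and by (\ref{small}) it changes
$X_{ji}$ by $o_p(s_{ij})$. This does not use $\eta\to0$. We may therefore take $\mu$ as known,
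and then $EX_{ji}=o(s_{ij})$ by (\ref{EY}).

Truncate the filters to $|r|\le m$ and rescale them. Also truncate, center and standardize the
vectors $\epsilon_u$ so that they converge to the original ones in $L^4$ as $m\to\infty$. This
gives processes $z^m$ that satisfy (B), with finite filters and bounded innovations. Each
component of $z-z^m$ is a sum of two linear sequences with $[\,\cdot\,]\to0$. Define $X^m_{ji}$
with the matrices $F_k$ of $z^m$, keeping the coefficients $w_k\delta_k$ and $\nu_{ji}$. By
Lemma~\ref{mom} and (\ref{small}),
\begin{equation}\label{approx}
\lim_{m\to\infty}\sup_T s_{ij}^{-1}E|X_{ji}-EX_{ji}-X^m_{ji}+EX^m_{ji}|=0.
\end{equation}

Let $\delta^m_h$ be the autocorrelation differences of $z^m$. Define $V^m_{ji}$ by (\ref{V}),
using the $D_{hl}$ and $G_{qr}(l)$ of $z^m$ and the coefficients
\[
g^m_{t0}=-\nu_{ji}/T,\qquad g^m_{th}=v_h\delta_h+b_t\delta^m_h\quad(h\ge1).
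\]
Set $g$ and $g^m$ to zero outside $1\le t\le T-h$. By (\ref{hardy}) and (\ref{small}),
$\|g\|=O(s_{ij})$, $\|g^m-g\|\le4\|v\|\|\delta^m-\delta\|$ and $\theta_l+\chi\le5\|v\|^2$. The
matrix $(D_{hl})$ is a bounded operator on $\ell^2$. Its versions for $z^m$ converge to it in
operator norm, and those of $G_{qr}(\cdot)$ converge in $\ell^1$. So $V_{ji}=O(s_{ij}^2)$ and
$\sup_T|V^m_{ji}-V_{ji}|/s_{ij}^2\to0$.

Weak limits of centered normal laws are centered normal, with convergent covariances. By
(\ref{approx}) and a diagonal subsequence argument, it now suffices to prove the assertion for
$X^m_{ji}-EX^m_{ji}$ and $V^m_{ji}$ with $m$ fixed. In the remaining steps $z$ stands for
$z^m$, $M=2m$, and constants may depend on $m$.

\medskip\noindent{\it Step 2: decomposition of $N$.}
The sequence $y_t=\gamma'z_t$ is bounded and $M$-dependent. Put $P_{th}=y_ty_{t+h}-c_h$ and
$Q=\sum_kw_k(\gamma'\hat S_k\gamma)^2$. Up to a constant,
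\[
N=Q-2\sum_{h=1}^Mv_hc_h\sum_{t=1}^{n_h}P_{th}.
\]
Expanding the squares gives
\[
Q=\sum_{k\ge1}\sum_{h=0}^k\pi_{hk}\sum_{t=1}^{T-h-k}y_ty_{t+h}y_{t+k}y_{t+h+k},
\]
where $\pi_{0k}=a_k$, $\pi_{kk}=2a_k$ and $\pi_{hk}=2(a_h+a_k)$ for $0<h<k$. We divide the sum
into four parts.
\begin{enumerate}
\item The part with $h>M$ and $k-h>M$ is denoted by $W(\gamma)$. It has mean zero.
\item The part with $h\le M$ and $k-h\le M$ is $O(1/T)$.
\item If $h>M$ and $k-h\le M$, the first and the last factor are each independent of the other
three. The terms are centered, and two of them are uncorrelated unless their first times and
their last times both differ by at most $M$. So each term is correlated with $O(1)$ others,
and this part has variance $O(\sum_ka_k^2n_k)=O(\tau^2)$.
\item If $h\le M$ and $k-h>M$, the term equals
\[
c_h^2+c_h(P_{th}+P_{t+k,h})+P_{th}P_{t+k,h}.
\]
The last product has independent centered factors. As in the previous case, with $2M$ in place
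of $M$, these products contribute variance $O(\tau^2)$.
\end{enumerate}
In the fourth part, the total coefficient of $c_hP_{th}$, $1\le t\le n_h$, is
\[
\sum_{k=h+M+1}^{T-h-t}\pi_{hk}+\sum_{k=h+M+1}^{t-1}\pi_{hk}.
\]
The two sums have $T+O(1)$ terms in all. So the coefficient equals $b_t$ for $h=0$ and
$2(v_h+b_t)$ for $h\ge1$, up to an error $O(T^{-2}+\sum_{r=0}^Ma_{T-t-r})$. As a vector in $t$,
this error has norm $O(\tau)$. Therefore, with remainders that are $O(\tau)$ in $L^2$,
\[
N-EN=\sum_{t=1}^Tb_t\Big(c_0P_{t0}+2\sum_{h=1}^{T-t}c_hP_{th}\Big)+W+O_{L^2}(\tau).
\]
Since $\D(c_hP_{th})=\delta^m_hZ_{th}/2$ and $\delta^m_0=0$,
\begin{equation}\label{dec}
X^m_{ji}-EX^m_{ji}=L_{ji}+\D W+O_{L^2}(\tau),\qquad L_{ji}=\sum_{t,h}g^m_{th}Z_{th}.
\end{equation}

\medskip\noindent{\it Step 3: variances.}
In terms of innovations, each monomial of $W$ occupies four distinct sites, and each monomial
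of $L_{ji}$ at most two. So $W$ and $L_{ji}$ are uncorrelated.

The covariances $\Cov(Z_{th},Z_{sl})$ are bounded, and vanish unless $|s-t|\le M$ and
$|h-l|\le2M$. The sequence $b_t$ is a sum of two monotone sequences bounded by $\tau$, and
$|\nu_{ji}|/T=O(\tau)$. Hence
\begin{equation}\label{tv}
\sum_h\max_t|g^m_{th}|\le\sum_h\sum_{t\in\Z}|g^m_{t+1,h}-g^m_{th}|=O(\tau).
\end{equation}
Replacing $g^m_{sl}$ by $g^m_{tl}$ in $\Var L_{ji}=\sum g^m_{th}g^m_{sl}\Cov(Z_{th},Z_{sl})$
thus causes an error $O(\tau\|g^m\|)=o(s_{ij}^2)$. The result is the first sum in $V^m_{ji}$.

For $W$, take two vectors $\gamma,\gamma^*$ and now let $c_h=\gamma'\Lambda_h\gamma^*$. On
$\Z^3$, define
\[
J_1(t,h,k)=a_k1\{t,h,k\ge1,\ t+h+k\le T\},\qquad J_2(t,h,k)=J_1(t,k,h),
\]
and $J=J_1+J_2$. Then $\|J_1\|\le\|v\|$. By (\ref{tau}), the restriction of $J$ to
$\{\min(h,k,|k-h|)\le C\}$ has norm $O(\tau)$. The four sites of a monomial of $W$ are in the
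same order as its four times, so in a covariance the factors can only be paired in that order.
Using also the symmetry of $J$ in $(h,k)$, we get
\[
\Cov\{W(\gamma),W(\gamma^*)\}=2\sum_{q,r,l}c_qc_{q+r}c_{q+l}c_{q+r+l}\,S_{qrl}+O(\tau\|v\|).
\]
The sum has finitely many nonzero terms, and
\[
S_{qrl}=\sum_{t,h,k}J(t,h,k)J(t+q,h+r,k+l).
\]
A bounded shift of $J_1$ in $t$ or $h$ affects $O(n_k)$ points for each $k$, and so changes it
by $O(\tau)$ in norm. The same holds for shifts of $J_2$ in $t$ or $k$. Up to errors
$O(\tau\|v\|)$, the product of $J_1$ with $J_1$ therefore contributes
\[
\sum_ka_ka_{k+l}\binom{\min(n_k,n_{k+l})}2=\theta_l/2+O(\tau^2)
\]
to $S_{qrl}$. The product of $J_2$ with $J_2$ contributes $\theta_r/2$, and each mixed product
contributes $\sum J_1J_2=\chi$. Hence
\[
\Cov\{W(\gamma),W(\gamma^*)\}=\sum_l(2\theta_l+4\chi)\Big(\sum_qc_qc_{q+l}\Big)^2+o(s_{ij}^2).
\]
With $x_q=\gamma_q\gamma_q^*$, the inner sum is $\sum_{q,r}x_qx_rG_{qr}(l)$. In its square,
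$x_j^3x_i$ has coefficient $4G_{jj}(l)G_{ij}(l)$, and $x_i^3x_j$ has coefficient
$4G_{ii}(l)G_{ij}(l)$. Applying $\D$ in both $\gamma$ and $\gamma^*$ extracts $1/16$ of the
sum of these two coefficients. So $\Var(\D W)$ equals the second sum in $V^m_{ji}$, up to
$o(s_{ij}^2)$.

\medskip\noindent{\it Step 4: normality.}
By (\ref{tv}), the matrix of the bilinear form $L_{ji}$ has absolute row and column sums
$O(\tau)$, and hence spectral norm $O(\tau)$.

Let $\mathcal K$ be the array that equals $a_k$ at $(t,t+k,s,s+k)$, $1\le s,t\le n_k$, and is
zero elsewhere. Then $\|\mathcal K\|=\|v\|$, and every flattening of $\mathcal K$ has spectral
norm at most $\tau$:
\begin{itemize}
\item With one argument against three, the rows have disjoint supports and squared norms at
most $\sum_ka_k^2n_k$.
\item The flattening $12|34$ is block diagonal, with blocks of spectral norm $v_k$.
\item The flattenings $13|24$ and $14|23$ have row and column sums at most $\sum_ka_k$.
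\end{itemize}
The coefficient array of $W$, as a form in the $y_t$, is nonnegative and at most twice the sum
of two permuted copies of $\mathcal K$. It therefore obeys the same bounds up to a constant.
Passing to innovations takes a fixed linear combination of shifted arrays, which preserves all
these bounds.

Now apply Lemma~\ref{chaos}, with $\xi_u$ consisting of the entries of $\epsilon_u$ and
$\epsilon_u\epsilon_u'-I_p$, to any linear combination of the variables
$(L_{ji}+\D W)/s_{ij}$. The terms of degree one come from the diagonals of the bilinear forms,
whose entries are bounded by the spectral norms. As $\tau=o(s_{ij})$ for every pair, the
conditions of the lemma hold. The Cram\'er--Wold device, (\ref{dec}) and Step 3 complete the
proof. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{iff}}

\medskip
By continuity, $f_j\ge f_*>0$ for all $j$. Suppose that all $r_{ij}\to\infty$. Then
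Theorems~\ref{main} and~\ref{clt} apply, with $d_{ij}\asymp r_{ij}^2/T$ and
$s_{ij}\asymp r_{ij}/T$. It remains to bound $V_{ji}$ from below. Since $\beta_{ij}=1$,
\[
\sum_{h,l}g_{th}g_{tl}D_{hl}
=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_hg_{th}\cos h\omega\Big)^2f_if_j
\ge\frac{f_*^2}2\sum_hg_{th}^2.
\]
As $b_t\ge0$, the first sum in (\ref{V}) is at least
$f_*^2\sum_{k\in\mathcal L}\delta_k^2/(2T)$. The numbers $G_{ij}(l)\{G_{ii}(l)+G_{jj}(l)\}$
are the Fourier coefficients of the normalized convolution of $f_if_j$ and $f_i^2+f_j^2$,
which is at least $2f_*^4$. So the second sum is at least $f_*^4\|v\|^2\ge f_*^4K/T^2$. Thus
$V_{ji}\asymp s_{ij}^2$, as required.

Conversely, suppose that $\hat\Gamma\to_pI_p$ while some $r_{ij}$ stays bounded along a
subsequence. We may assume that $K$ is constant, that $(\sqrt T\delta_k)_{k\in\mathcal L}$
converges, and that the smallest lag is constant or tends to infinity. In the notation of the
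proof of Theorem~\ref{main}, $R=\Lambda+O_p(T^{-1/2})$. Optimality gives
$\|\off(\hat U\Lambda\hat U')\|=O_p(T^{-1/2})$. By (\ref{ident}) and $\hat U\to_pI_p$, we get
$\|\hat U\Lambda-\Lambda\hat U\|=O_p(T^{-1/2})$, so (\ref{A}) holds. Also
$B=F+o_p(T^{-1/2})$ and $\hat\gamma_{ji}\delta=o_p(T^{-1/2})$. Equation (\ref{ee}) now says
that $P_T'Q_T\to_p0$, where
\begin{align*}
P_T&=\sqrt T\{\delta+F_{jj}-(F_0)_{jj}\lambda_j-F_{ii}+(F_0)_{ii}\lambda_i\},\\
Q_T&=\sqrt T\{F_{ij}-(F_0)_{ij}\lambda_j\}
\end{align*}
are vectors in $\mathbb R^K$. Centering changes them by $o_p(1)$, so take $\mu$ as known.

Up to constants, their coordinates are quadratic forms whose matrices have bounded Euclidean
norms and spectral norms $O(T^{-1/2})$. By the truncation above and Lemmas~\ref{mom}
and~\ref{chaos}, $(P_T,Q_T)$ converges along a further subsequence, together with its
covariance matrix, to a normal vector $(P,Q)$. Since the sources are independent and centered,
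$P_T$ and $Q_T$ are uncorrelated. So $P$ and $Q$ are independent.

We have $\Var(\sum g_{st}z_{si}z_{tj})\ge f_*^2\|g\|^2$, so $\Cov(Q)\ge f_*^2I_K/2$. The
coordinate of $P$ at the smallest lag $k$ has variance at least the limit of
$T\Var\{(F_k)_{jj}-\lambda_{kj}(F_0)_{jj}\}$. For constant $k$, this limit is
$\pi^{-1}\int_{-\pi}^\pi(\cos k\omega-\lambda_{kj})^2f_j^2>0$ by Bartlett's formula (Brockwell
and Davis, 1991, Section 7.2). For $k\to\infty$, it is at least $G_{jj}\ge1$ by (\ref{bart}).
Thus $P\ne0$ almost surely, and given $P$ the variable $P'Q$ is nondegenerate normal. This
contradicts $P'Q=0$. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{cons}}

\medskip
Part (iv) corresponds to the weights $w_k=n_k^2/(T-1)^2$. In all parts $w_h\to1$ for each fixed
$h$, so
\[
d_{ij}=(1+2\kappa)d_0+o(1),\qquad \nu_{ji}=-(1+2\kappa)g^*_0+o(1),\qquad s_{ij}\asymp\eta.
\]
Condition (A3*) holds, since $\eta\to0$ in (i), (ii) and (iv), and $\kappa\to\infty$ in (iii).

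Suppose first that $\eta\to0$. On $1\le t\le T$, $h\ge0$, we have
\[
g_{th}=(1+2\kappa)g^*_h/T+(b_t-2\kappa/T)\delta_h
\]
up to an array of norm $o(\eta)$. For each fixed $h$ this follows from the limits above and
$b_t=O(\tau)$, and the part with $h>M$ has squared norm at most $C\eta^2\sum_{h>M}\delta_h^2$.
Next, $\sum_tb_t=2\kappa$, so the cross terms in the first sum of (\ref{V}) cancel. The
sequence $v$ has total variation $2\eta^2$, so $\theta_l=\theta_0+o(\eta^2)$ for each $l$.
Dominated convergence and Parseval's identity give
\[
V_{ji}=\frac{(1+2\kappa)^2}T\sigma_1+\Big(\|b\|^2-\frac{4\kappa^2}T\Big)\sigma_2
+\Big(\frac{\theta_0}2+\chi\Big)\sigma_3+o(\eta^2).
\]
The coefficient of $\sigma_2$ is $\sum_t(b_t-2\kappa/T)^2\ge0$. For the lags $1,\dots,K$,
\[
\kappa=\sum_{r=n}^{T-1}\frac1r,\qquad \theta_0=\sum_{r=n}^{T-1}\frac1{r^2},\qquad
\|b\|^2=\sum_{q,r=n}^{T-1}\frac2{qr\max(q,r)}+2\chi.
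\]

In (i), Riemann sums give $\kappa\to\ell$, $T\theta_0\to c/(1-c)$, $T\chi\to\chi_c$ and
$T\|b\|^2\to4\{c/(1-c)-\ell\}+2\chi_c$.

In (ii), write $\chi=\sum_tb^+_tb^+_{T+1-t}$, where $b^+_t=\sum_{k\le T-t}a_k\le2/t$ and
$\sum_tb^+_t=\kappa$. Then $\chi\le8\kappa/T$. Moreover $\kappa\sim\log(T/n)\to\infty$ and
$n\kappa^2/T\to0$. Hence $n\chi\to0$, $n\theta_0\to1$ and $n\|b\|^2\to4$.

In (iv), $b_t$ is constant, $\kappa\to1/2$, $T\theta_0\to1/3$ and $T\chi\to1/6$. In these three
cases the assertion now follows from Theorem~\ref{clt}.

In (iii), we may again take $\mu$ as known. Here $\kappa\sim\log T$ and
$\sum_{k<T}\delta_k^2/n_k\to0$. By (\ref{quad}), the first two terms of $X_{ji}$ tend to zero
in probability, and Theorem~\ref{main} gives $2d_0(\log T)\hat\gamma_{ji}=Y_{ji}+o_p(1)$. By
(\ref{EY}) and (\ref{fluct}), the part of $Y_{ji}$ coming from any set of lags with $n_k>M$ has
$L^1$ norm at most $CM^{-1/2}$. Truncating the filters shows that the first $M$ and the last
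$M$ observations are asymptotically independent. So $(F_{T-r})_{n\le r\le M}$ converges in
distribution to $(\Xi_r)_{n\le r\le M}$. By Fatou's lemma the limiting series is Cauchy in
$L^1$, and letting $M\to\infty$ proves (iii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bachoc, F., Genton, M.G., Nordhausen, K., Ruiz-Gazen, A. and Virta, J. (2020). Spatial blind
source separation. {\it Biometrika} 107, 627--646.

Bachoc, F., Muehlmann, C., Nordhausen, K. and Virta, J. (2022). Large-sample properties of
non-stationary source separation for Gaussian signals. arXiv:2209.10176.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source
separation technique using second-order statistics. {\it IEEE Trans. Signal Process.} 45,
434--444.

Brillinger, D.R. (1981). {\it Time Series: Data Analysis and Theory}. Holden-Day.

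Brockwell, P.J. and Davis, R.A. (1991). {\it Time Series: Theory and Methods}, 2nd ed.
Springer.

Deo, R.S. and Chen, W.W. (2000). On the integral of the squared periodogram.
{\it Stochastic Process. Appl.} 85, 159--176.

Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1952). {\it Inequalities}, 2nd ed. Cambridge
University Press.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form.
{\it Econometrica} 64, 837--864.

Lietz\'en, N., Viitasaari, L. and Ilmonen, P. (2020). Modeling temporally uncorrelated
components for complex-valued stationary processes. arXiv:2003.04199.

Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F.J. (2016).
Separation of uncorrelated stationary time series using autocovariance matrices.
{\it J. Time Series Anal.} 37, 337--354. Numbering as in arXiv:1405.3388.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low
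influences: invariance and optimality. {\it Ann. of Math.} 171, 295--341.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums:
universality of Gaussian Wiener chaos. {\it Ann. Probab.} 38, 1947--1985.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple
stochastic integrals. {\it Ann. Probab.} 33, 177--193.

Pan, Y., Matilainen, M., Taskinen, S. and Nordhausen, K. (2022). A review of second-order
blind identification methods. {\it WIREs Comput. Stat.} 14, e1550.

Peccati, G. and Tudor, C.A. (2005). Gaussian limits for vector-valued multiple stochastic
integrals. {\it S\'eminaire de Probabilit\'es XXXVIII}, 247--262.

Taskinen, S., Miettinen, J. and Nordhausen, K. (2016). A more efficient second order blind
identification method for separation of uncorrelated stationary time series.
{\it Statist. Probab. Lett.} 116, 21--26.

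Tong, L., Soon, V.C., Huang, Y.F. and Liu, R. (1990). AMUSE: a new blind identification
algorithm. {\it Proc. IEEE Int. Symp. Circuits and Systems}, 1784--1787.

Virta, J. and Nordhausen, K. (2021). Determining the signal dimension in second order source
separation. {\it Statist. Sinica} 31, 135--156.

Xiao, H. and Wu, W.B. (2011). Asymptotic inference of autocovariances of stationary
processes. arXiv:1105.3423.

Zhang, B., Hao, S. and Yao, Q. (2022). Blind source separation over space. arXiv:2201.02023.

\endgroup
\end{document}
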